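# Minimal Norm-Like Solutions for All Tolerances at Once: A First Order Method and a Matching Deterministic Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a strongly convex function over the $\delta$-optimal set of a smooth convex problem. For $\delta=0$, Beck and Sabach gave a convergent method that never exceeds the optimal outer value and has an inner error of $O(1/\sqrt k)$. We present a method that keeps the first two properties for all $\delta\ge0$ simultaneously. After $k$ evaluations of the inner function and its gradient, its inner error is $O(1/k^2)$ at $\delta=0$ and $O(\log k/k^2)$ uniformly in $\delta$. The smoothness and strong convexity constants are assumed known, and auxiliary problems that need no further evaluations are assumed to be solved exactly. We also prove that no deterministic method can remove the logarithm, already for unconstrained Euclidean problems of dimension at least $4k+1$.

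## 1 Introduction

### 1.1 Problem Formulation

Our starting point is the *core problem*

$$\text{(P):}\quad \min\{f(x): x\in X\},$$

under the following standing assumptions:

- $X\subseteq\mathbb R^n$ is nonempty, closed and convex.
- $f:\mathbb R^n\to\mathbb R$ is convex, and $\nabla f$ is Lipschitz with a known constant $L>0$.
- The optimal set $X^*$ is nonempty. We write $f^*$ for the optimal value.

The *outer function* $\omega:\mathbb R^n\to\mathbb R$ is strongly convex with a known parameter $\sigma>0$. It need not be differentiable. We denote its minimizer by $a$ and normalize $\omega(a)=0$, so that

$$\omega(x)\ge\frac\sigma2\|x-a\|^2. \tag{1.1}$$

For a *tolerance* $\delta\ge0$, consider

$$(\mathrm{MNP}_\delta):\quad \min\{\omega(x): x\in X,\ f(x)\le f^*+\delta\},$$

with solution $x^*_\delta$ and value $\omega^*_\delta$. The case $\delta=0$ is the minimal norm-like solution problem of Beck and Sabach [1], and we write $x^*_{\rm mn}=x^*_0$ and $\omega^*=\omega^*_0$. Positive tolerances matter when the data are noisy. The appropriate $\delta$ is then often chosen only after inspecting the whole family.

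The main results of [1, Theorems 4.1 and 4.2] give iterates $x_k\to x^*_{\rm mn}$ with $\omega(x_k)\le\omega^*$. Their proof bounds the best core error of the associated feasible points by a multiple of $L\omega^*/(\sigma\sqrt k)$. Sabach and Shtern [11] obtained the rate $O(1/k)$ for smooth $\omega$, and Doron and Shtern [3] developed level set methods for more general outer functions. Rates of order $1/k^2$ up to logarithmic factors, allowing a small positive outer error, appear in [12, 15, 16]. For the Euclidean outer function, Shehu [13] and Li, He and Xiao [6] recently proved convergence to $x^*_{\rm mn}$ together with the asymptotic rate $o(1/k^2)$. These results concern the single tolerance $\delta=0$.

The contribution of this paper is to extend the guarantees of [1] from one tolerance to all tolerances, and to determine the best rate at which this can be done. A *call* is an evaluation of $f$ and $\nabla f$ at one point. Fix $\Delta\in[0,\infty]$, let $b$ be the minimizer of $\omega$ over $X$, and put

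$$\tau_k=\frac{L\omega^*}{\sigma k^2},\qquad \bar\Delta=\min\{\Delta,\ f(b)-f^*\}.$$

After $k\ge k_0$ calls, our method provides a point $x_k(\delta)\in X$ for every tolerance $\delta\le\Delta$, such that

$$\omega(x_k(\delta))\le\omega^*_\delta,\qquad f(x_k(\delta))\le f^*+\delta+C\tau_k\log_2\Big(2+\frac{\bar\Delta}{\tau_k}\Big). \tag{1.2}$$

Here $k_0$ and $C$ are absolute constants. In the same run, $f(x_k(0))-f^*\le C\tau_k$, and $x_k(\delta)\to x^*_\delta$ uniformly in $\delta$. The method is given neither $f^*$, nor $\omega^*$, nor $k$.

For $X=\mathbb R^n$, $\omega=\frac12\|\cdot\|^2$ and $n\ge4k+1$, we show that (1.2) is worst-case optimal among deterministic methods, up to an absolute constant, for every $\Delta$. In this setting one tolerance has the rate $\Theta(1/k^2)$, while all tolerances together have the rate $\Theta(\log k/k^2)$.

Only calls are counted. Our auxiliary problems are more demanding than those of [1] (see Remark 3.1), and we do not treat an unknown $L$. The bounds are nonasymptotic, and we do not claim the little-$o$ refinement of [6, 13].

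### 1.2 Tolerance by Tolerance Solution

A natural approach is to solve the Tikhonov problems $\min_X(f+\mu\omega)$ on a grid of parameters $\mu$. On a fixed parameter interval, order $\varepsilon^{-1/2}$ grid points suffice for accuracy $\varepsilon$; see Giesen et al. [4] and, for related grid constructions, Ndiaye et al. [7]. Solving each of these problems separately, at a cost of order $\varepsilon^{-1/2}$ calls, only gives the rate $O(1/k)$.

We also use a grid, refined by bisection as in the sandwich algorithms analyzed by Rote [10]. The additional ingredient is a bound on the total number of calls. Small parameters are expensive but need few grid points, and large parameters need many grid points but are cheap. These effects cancel, so the cost of a range $[\mu,2\mu]$ is governed by the square root of the change of $\omega$ across it. The logarithm in (1.2) comes from summing these square roots.

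### 1.3 Paper Layout

Section 2 collects facts on Tikhonov problems, accelerated steps and upper models. Section 3 describes the method and counts its calls. Convergence and the rate (1.2) are proved in Section 4. Section 5 constructs the examples that give the lower bound. In Sections 3 and 4, the constants hidden in $O(\cdot)$ are absolute.

## 2 Mathematical Toolbox

We write $\ell=L/\sigma$, and $\Omega(S)$ for the minimizer of $\omega$ over a nonempty closed convex set $S$. For $D\ge0$ let

$$\psi_D(t)=t\log_2(2+D/t)\quad(t>0),\qquad \psi_D(0)=0.$$

This function is nondecreasing in $t$ and in $D$. It satisfies $\psi_D(t)\ge t=\psi_0(t)$, and $\psi_D(ct)\le c\,\psi_D(t)$ for $c\ge1$. The error term in (1.2) is understood as $C\psi_{\bar\Delta}(\tau_k)$.

### 2.1 The Tikhonov Path

For $\mu>0$ define

$$F_\mu=f+\mu\omega,\qquad z(\mu)=\operatorname*{argmin}_{X}F_\mu,\qquad V(\mu)=F_\mu(z(\mu)),\qquad w(\mu)=\omega(z(\mu)).$$

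The function $V$ is concave and nondecreasing. For $y\in X$ let $\operatorname{gap}_\mu(y)=F_\mu(y)-V(\mu)$. By strong convexity,

$$\operatorname{gap}_\mu(y)\ge\frac{\sigma\mu}2\|y-z(\mu)\|^2. \tag{2.1}$$

**Lemma 2.1.** *Let $0<\mu<\nu$ and $y,y'\in X$.*

(i) *$0\le\mu\,(w(\mu)-w(\nu))\le f(z(\nu))-f(z(\mu))$.*

(ii) *The length of the curve $z$ on $[\mu,2\mu]$ is at most $\sqrt{(w(\mu)-w(2\mu))/\sigma}$.*

(iii) *If $\operatorname{gap}_\mu(y)\le\varepsilon$, then $(\mu-\lambda)(\omega(y)-w(\lambda))\le\varepsilon$ for all $\lambda>0$, and $f(z(\mu/2))\le f(y)+\varepsilon$.*

(iv) *Suppose that $\operatorname{gap}_\mu(y)\le\varepsilon$ and $\operatorname{gap}_\nu(y')\le\varepsilon$, and let $\gamma=(\nu-\mu)(\omega(y)-\omega(y'))$. Then $\operatorname{gap}_\lambda(y)\le\max\{\varepsilon,2\varepsilon+\gamma\}$ for all $\lambda\in[\mu,\nu]$.*

*Proof.* Adding (2.1) for $\operatorname{gap}_\mu(z(\nu))$ and $\operatorname{gap}_\nu(z(\mu))$ gives

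$$\sigma\mu\|z(\mu)-z(\nu)\|^2\le(\nu-\mu)(w(\mu)-w(\nu)). \tag{2.2}$$

Together with $F_\mu(z(\mu))\le F_\mu(z(\nu))$, this proves (i). For (ii), apply (2.2) to consecutive points of a partition of $[\mu,2\mu]$, take square roots, and use the Cauchy–Schwarz inequality.

The first claim in (iii) is the sum of $F_\mu(y)\le F_\mu(z(\lambda))+\varepsilon$ and $F_\lambda(z(\lambda))\le F_\lambda(y)$. Taking $\lambda=\mu/2$, we then obtain

$$f(z(\mu/2))\le f(y)+\tfrac\mu2\big(\omega(y)-w(\mu/2)\big)\le f(y)+\varepsilon.$$

For (iv), the function $\lambda\mapsto\operatorname{gap}_\lambda(y)$ is convex, and

$$\operatorname{gap}_\nu(y)\le F_\nu(y)-F_\nu(y')+\varepsilon=F_\mu(y)-F_\mu(y')+\gamma+\varepsilon\le2\varepsilon+\gamma.\qquad\square$$

### 2.2 Accelerated Steps

Let $t_0=0$ and $t_i=(1+\sqrt{1+4t_{i-1}^2})/2$. Applied to $F_\mu$ from a point $y_0=r_0$, FISTA [2] takes the form

$$p_i=(1-t_i^{-1})y_{i-1}+t_i^{-1}r_{i-1},$$

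$$y_i=\operatorname*{argmin}_{x\in X}\Big\{\langle\nabla f(p_i),x\rangle+\mu\omega(x)+\frac L2\|x-p_i\|^2\Big\},\qquad r_i=t_iy_i-(t_i-1)y_{i-1}.$$

We need its standard estimate for an arbitrary comparison point, so we recall the argument.

**Lemma 2.2.** *For all $u\in X$ and $N\ge1$,*

$$F_\mu(y_N)-F_\mu(u)\le\frac{2L\|y_0-u\|^2}{(N+1)^2}.$$

*Proof.* By [2, Lemma 2.3], every $u'\in X$ satisfies

$$F_\mu(u')-F_\mu(y_i)\ge\tfrac L2\big(\|u'-y_i\|^2-\|u'-p_i\|^2\big).$$

Take $u'=(1-t_i^{-1})y_{i-1}+t_i^{-1}u$, which equals $u$ when $i=1$. Convexity and $t_i^2-t_i=t_{i-1}^2$ show that

$$t_i^2\big(F_\mu(y_i)-F_\mu(u)\big)+\tfrac L2\|r_i-u\|^2$$

is nonincreasing in $i\ge0$. Finally, $t_N\ge(N+1)/2$. $\square$

Let $\mu\le4\ell$. By Lemma 2.2 and (2.1), running $\lfloor\sqrt{8\ell/\mu}\rfloor$ steps from a point of $X$ reduces its gap by a factor of at least two. We call such a run a *halving at $\mu$*. Repeating it is the usual restart technique (see, e.g., [9]).

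### 2.3 Linearized Problems

For large parameters we use

$$S_\mu(p)=\operatorname*{argmin}_{x\in X}\{\langle\nabla f(p),x\rangle+\mu\omega(x)\}.$$

One call at $p$ determines $S_\mu(p)$ for every $\mu>0$. The minimizer of $\langle c,\cdot\rangle+\omega$ over $X$ is a $(1/\sigma)$-Lipschitz function of $c$, and $S_\mu(z(\mu))=z(\mu)$ by the optimality conditions. Hence $S_\mu(p)$ is continuous in $\mu$, and

$$\|S_\mu(p)-z(\mu)\|\le\tfrac14\|p-z(\mu)\|\qquad\text{for }\mu\ge4\ell. \tag{2.3}$$

### 2.4 The Upper Model

A call at $p$ gives the upper bound

$$f(x)\le Q_p(x):=f(p)+\langle\nabla f(p),x-p\rangle+\tfrac L2\|x-p\|^2=Q_p(p^+)+\tfrac L2\|x-p^+\|^2,$$

where $p^+=p-\nabla f(p)/L$. For a finite set of called points, define

$$U(x)=\min\Big\{\sum_p\alpha_pQ_p(p^+)+\frac L2\Big\|x-\sum_p\alpha_pp^+\Big\|^2:\ \alpha\ge0,\ \sum_p\alpha_p=1\Big\}.$$

This convex function is familiar from smooth convex interpolation [14]. The expression being minimized equals $\sum_p\alpha_pQ_p(x_p)$, where $x_p=p^++x-\sum_q\alpha_qq^+$. Since $\sum_p\alpha_px_p=x$, it is at least $f(x)$. Therefore

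$$f\le U\le Q_p\quad\text{and}\quad U(p)=f(p)\qquad\text{for every called point }p. \tag{2.4}$$

## 3 The Minimal Norm Path Algorithm

The basic procedure sweeps the Tikhonov path in the direction of increasing $\mu$. Besides the calls made by FISTA, it makes one call at $b$ and one at each point that it attaches to a parameter.

> **Procedure Sweep$(s,\Delta)$**
>
> **Input:** an integer $s\ge1$ and $\Delta\in[0,\infty]$. Put $K=2^s$ and $\mu_j=2^{j+2}\ell/K^2$ for $j\ge-1$, so that $\mu_{2s}=4\ell$.
>
> **Step 1 (Initialization).** Run $3K$ FISTA steps on $F_{\mu_0/8}$ from $a$. Denote the result by $y_0$ and attach it to $\mu_0$. Set
> $$v=f(y_0),\quad W=\omega(y_0),\quad D=\min\{\Delta,\max\{f(b)-v,0\}\},\quad \varepsilon=\psi_D(\mu_0W).$$
> If $W=0$, go to the output. Otherwise, call a point $y$ *high* if $f(y)\ge v+D+7\varepsilon$.
>
> **Step 2 (Doubling).** For $j=1,\dots,2s$, obtain $y_j$ from $y_0$ by $j$ halvings at $\mu_j$, and attach it to $\mu_j$. Leave the loop as soon as $y_j$ is high. Let $m$ be the last index used.
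>
> **Step 3 (Bisection).** While there are adjacent parameters $\mu<\nu$ whose points $y,y'$ satisfy
> $$\gamma:=(\nu-\mu)(\omega(y)-\omega(y'))>5\varepsilon,$$
> insert the parameter $(\mu+\nu)/2$. Attach to it the point obtained from $y$ by $\lceil\log_2(2+\gamma/\varepsilon)\rceil$ halvings at this parameter.
>
> **Step 4 (Tracking).** Skip this step if $y_m$ is high. Otherwise put $\lambda_0=4\ell$, $p_0=y_{2s}$ and $\rho=3\sqrt{\varepsilon/L}$. For $i=0,1,\dots$, let $\lambda_{i+1}$ be the smallest $\mu>\lambda_i$ with $\|S_\mu(p_i)-p_i\|=\rho$, and attach to it $p_{i+1}=S_{\lambda_{i+1}}(p_i)$. Stop if there is no such $\mu$, or if $p_{i+1}$ is high.
>
> **Output:** the family
> $$x(\delta)=\Omega\big(\{x\in X:\ U(x)\le v+\delta+7\varepsilon\}\big),\qquad 0\le\delta\le\Delta,$$
> where $U$ is the upper model of the called points.

The set in the output contains $y_0$, so $x(\delta)$ exists. The method repeats the procedure with increasing accuracy.

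> **The Minimal Norm Path Method**
>
> **Input:** $L$, $\sigma$ and $\Delta\in[0,\infty]$.
>
> **Round $s$ $(s=1,2,\dots)$:** run Sweep$(s,0)$ and Sweep$(s,\Delta)$.
>
> **Output after $k$ calls:** in the last completed round, take $x_k(0)$ from the first sweep and $x_k(\delta)$, $0<\delta\le\Delta$, from the second.

**Example 1.** If $\omega=\frac12\|\cdot-a\|^2$, then a FISTA step at $p$ and the point $S_\mu(p)$ are the orthogonal projections onto $X$ of

$$\frac{Lp-\nabla f(p)+\mu a}{L+\mu}\qquad\text{and}\qquad a-\frac{\nabla f(p)}\mu,$$

respectively. If also $X=\mathbb R^n$, then $\lambda_{i+1}$ is found by solving a quadratic equation.

We now show that a sweep is well defined and ends after $O(K)$ calls.

**Lemma 3.1.** *After Step 1, we have $W\le2\omega^*$ and $0\le v-f^*\le\ell\omega^*/K^2$. Moreover,*

$$\operatorname{gap}_\mu(y_0)\le\mu W\ \ (\mu\ge\mu_0),\qquad w(\mu_{-1})\le2W,\qquad f(z(\mu_{-1}))\ge v-\mu_0W.$$

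*Proof.* Let $\eta=\mu_0/8=\ell/(2K^2)$. By Lemma 2.2 and (1.1), $F_\eta(y_0)\le F_\eta(u)+\eta\,\omega(u)$ for all $u\in X$. Thus

$$v+\eta W\le V(2\eta)\le f^*+2\eta\omega^*.$$

Since $v\ge f^*$, the first two claims follow. For $\mu\ge2\eta$ we have $V(\mu)\ge v$, which bounds the gap. Finally, $\mu_{-1}=4\eta$ and

$$2\eta\,w(4\eta)\le V(4\eta)-V(2\eta)\le4\eta W.$$

Hence $w(4\eta)\le2W$ and $f(z(4\eta))=V(4\eta)-4\eta\,w(4\eta)\ge v-8\eta W$. $\square$

**Lemma 3.2.** *Suppose that $W>0$.*

(i) *Each point attached in Steps 1–3 has gap at most $\varepsilon$ at its own parameter. When Step 3 ends, every $\mu\in[\mu_0,\mu_m]$ admits an attached point $y$ with $\operatorname{gap}_\mu(y)\le7\varepsilon$.*

(ii) *Step 4 is well defined, and $\|z(\lambda_{i+1})-z(\lambda_i)\|\ge\sqrt{\varepsilon/L}$ whenever $\lambda_{i+1}$ is generated.*

(iii) *Let $\mu\in[\lambda_i,\lambda_{i+1}]$, or let $\mu\ge\lambda_i$ if the search for $\lambda_{i+1}$ fails. Then $y=S_\mu(p_i)$ satisfies $Q_{p_i}(y)+\mu\omega(y)\le V(\mu)+7\varepsilon$. In particular, $\operatorname{gap}_\mu(y)\le7\varepsilon$.*

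*Proof.* **(i).** In Steps 1 and 2, Lemma 3.1 gives $\operatorname{gap}_{\mu_j}(y_j)\le2^{-j}\mu_jW=\mu_0W\le\varepsilon$. The claims on Step 3 follow inductively from Lemma 2.1(iv).

**(ii).** We show by induction that $\|p_i-z(\lambda_i)\|\le\rho/3$. For $i=0$ this follows from (i) and (2.1). If it holds for $i$, then (2.3) gives $\|S_{\lambda_i}(p_i)-p_i\|\le5\rho/12<\rho$. By continuity, either the smallest parameter $\lambda_{i+1}$ exists, or the distance stays below $\rho$ for all $\mu\ge\lambda_i$. In the first case, (2.3) gives

$$\|p_{i+1}-z(\lambda_{i+1})\|\le\tfrac14\big(\rho+\|p_{i+1}-z(\lambda_{i+1})\|\big),$$

which completes the induction. Since $\|p_{i+1}-p_i\|=\rho$, we obtain $\|z(\lambda_{i+1})-z(\lambda_i)\|\ge\rho/3$.

**(iii).** The linearization of $f$ at $p_i$ lies below $f$, and $\|y-p_i\|\le\rho$. Hence

$$Q_{p_i}(y)+\mu\omega(y)\le V(\mu)+\tfrac L2\rho^2=V(\mu)+\tfrac92\varepsilon.\qquad\square$$

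**Lemma 3.3.** *Sweep$(s,\Delta)$ ends after at most $C_0K$ calls, where $C_0$ is an absolute constant.*

*Proof.* Steps 1 and 2 use $O\big(K+\sum_{j\le2s}(1+jK2^{-j/2})\big)=O(K)$ calls. We may therefore assume $W>0$. Put

$$\Lambda=\log_2\Big(2+\frac D{\mu_0W}\Big)\ge1,\qquad d_i=w(\mu_i)-w(\mu_{i+1})\quad(i\ge-1),$$

so that $\varepsilon=\Lambda\mu_0W$. We first claim that, for every integer $J\ge-1$,

$$f(z(\mu_J))\le v+D+14\varepsilon\quad\Longrightarrow\quad\sqrt{\frac\ell\varepsilon}\sum_{i=-1}^{J+2}\sqrt{d_i}=O(K). \tag{3.1}$$

Indeed, for $i<J$, Lemmas 2.1(i) and 3.1 give

$$\mu_id_i\le f(z(\mu_J))-f(z(\mu_{-1}))\le D+14\varepsilon+\mu_0W\le16\cdot2^\Lambda\mu_0W.$$

Thus $d_i\le16\cdot2^{\Lambda-i}W$, and the indices $\Lambda\le i<J$ contribute $O(\sqrt W)$ to the sum. There are at most $\Lambda+5$ other indices. Since $\sum_id_i\le2W$, they contribute $O(\sqrt{\Lambda W})$ by the Cauchy–Schwarz inequality. As $\sqrt{\ell\Lambda W/\varepsilon}=K/2$, the claim follows.

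*Calls in Step 3.* Fix $1\le j\le m$, and consider the dyadic subintervals $I=[\mu,\nu]$ of $[\mu_{j-1},\mu_j]$. Define

$$t(I)=\frac{|I|}\varepsilon\Big(w\big(\mu-\tfrac{|I|}2\big)-w\big(\nu+\tfrac{|I|}2\big)\Big).$$

Applying Lemma 2.1(iii) at both ends of $I$ gives $\gamma\le(4+t(I))\varepsilon$. Hence $I$ is split only if $t(I)>1$. The split then takes at most $\lceil\log_2(6+t(I))\rceil$ halvings, and therefore $O\big(t(I)^{1/4}\sqrt{\ell/\mu_j}\big)$ calls.

At depth $h$ there are $2^h$ intervals, each of length $2^{-h}\mu_{j-1}$. Their enlargements in the definition of $t(I)$ lie in $[\mu_{j-2},\mu_{j+1}]$ and form two families of nonoverlapping intervals. Consequently,

$$\sum_{I\text{ at depth }h}t(I)\le2^{-h}T,\qquad T:=\frac{\mu_j(d_{j-2}+d_{j-1}+d_j)}\varepsilon.$$

In particular, the bisection ends. Using first $t(I)>1$ and then Hölder's inequality, we get

$$\sum_{I\text{ split at depth }h}t(I)^{1/4}\le\min\{2^{-h}T,\ 2^{h/2}T^{1/4}\}.$$

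We use the first bound when $2^h>\sqrt T$ and the second otherwise. The sum over $h$ is then $O(\sqrt T)$, so the range $[\mu_{j-1},\mu_j]$ costs

$$O\Big(\sqrt{\ell(d_{j-2}+d_{j-1}+d_j)/\varepsilon}\Big)$$

calls. The point $y_{m-1}$ is not high, so Lemma 2.1(iii) verifies the hypothesis of (3.1) for $J=m-2$. Summing over $j$ gives $O(K)$ calls.

*Calls in Step 4.* Suppose that $p_N$, with $N\ge1$, is generated and is not high. Choose $J$ with $\mu_J\le\lambda_N/2<\mu_{J+1}$. Lemmas 3.2(iii) and 2.1 give

$$f(z(\mu_J))\le f(z(\lambda_N/2))\le f(p_N)+7\varepsilon\le v+D+14\varepsilon.$$

Since $\lambda_N<\mu_{J+2}$, Lemmas 3.2(ii) and 2.1(ii) give

$$N\sqrt{\varepsilon/L}\le\sum_{i=2s}^{J+1}\sqrt{d_i/\sigma}.$$

By (3.1), $N=O(K)$. At most one high point is generated, so Step 4 ends after $O(K)$ calls. $\square$

**Remark 3.1.** The FISTA subproblems, the scalar searches in Step 4 and the convex programs defining $x(\delta)$ involve only $X$, $\omega$ and stored data. We assume that they are solved exactly, and we make no claim about their arithmetic cost. In particular, $\delta$ can be chosen after the run with no further access to $f$.

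## 4 Convergence Analysis

We begin with the accuracy of a single sweep.

**Lemma 4.1.** *For every tolerance $\delta\le\Delta$, the output of Sweep$(s,\Delta)$ satisfies*

$$\omega(x(\delta))\le\omega^*_\delta,\qquad f(x(\delta))\le U(x(\delta))\le f^*+\delta+57\,\psi_{\bar\Delta}\big(\ell\omega^*/K^2\big).$$

*Proof.* We have $D\le\bar\Delta$, and Lemma 3.1 gives $\mu_0W\le8\ell\omega^*/K^2$. Hence $\varepsilon\le8\psi_{\bar\Delta}(\ell\omega^*/K^2)$. The second assertion now follows from (2.4), the definition of $x(\delta)$, and the bound on $v-f^*$.

For the first assertion, let $u=x^*_\delta$, and note that $f(u)\le v+\delta$. It suffices to find $x\in X$ with

$$\omega(x)\le\omega(u),\qquad U(x)\le v+\delta+7\varepsilon. \tag{4.1}$$

If $W=0$, take $x=y_0$. If $u=b$, take $x=b$. In the remaining case, $\omega(b)<\omega(u)$, so $b$ is infeasible for $(\mathrm{MNP}_\delta)$. Thus $f(u)<f(b)$, and therefore $f(u)\le v+D$.

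We claim that for each $\mu\ge0$ there is $y\in X$ with

$$U(y)+\mu(\omega(y)-\omega(u))\le v+\delta+7\varepsilon. \tag{4.2}$$

There are three cases.

- If $\mu\le\mu_0$, take $y=y_0$. The left side is affine in $\mu$. It equals $v$ at $0$ and is at most $f(u)+\varepsilon$ at $\mu_0$.
- If $\mu$ is covered by Lemma 3.2(i) or (iii), then by (2.4) some $y\in X$ satisfies $U(y)+\mu\omega(y)\le V(\mu)+7\varepsilon\le F_\mu(u)+7\varepsilon$.
- Otherwise, the sweep stopped at a high point $y$ attached to some $\bar\mu<\mu$, with $\operatorname{gap}_{\bar\mu}(y)\le7\varepsilon$. This point satisfies (4.2) at $\bar\mu$. Moreover,
$$\bar\mu(\omega(y)-\omega(u))\le f(u)-f(y)+7\varepsilon\le0,$$
so (4.2) persists for all larger parameters.

The convex problem $\min\{U(x):x\in X,\ \omega(x)\le\omega(u)\}$ has a compact feasible set and the Slater point $b$. Its value therefore equals $\inf_X\{U+\mu(\omega-\omega(u))\}$ for some $\mu\ge0$. By (4.2), any of its minimizers satisfies (4.1). $\square$

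By Lemma 3.3, the first $s$ rounds use at most $4C_02^s$ calls. For $k\ge k_0:=\lceil8C_0\rceil$ the output is thus defined, and the last completed round has

$$K>\frac{k}{8C_0}. \tag{4.3}$$

Let

$$e_k=\sup_{0\le\delta\le\Delta}\max\{f(x_k(\delta))-f^*-\delta,\ 0\}.$$

**Theorem 4.1 (Sequence Convergence).** *Under the assumptions of Section 1.1 and Remark 3.1, the minimal norm path method has the following properties.*

(i) *For all $k\ge k_0$ and all tolerances $\delta\le\Delta$, we have $x_k(\delta)\in X$ and $\omega(x_k(\delta))\le\omega^*_\delta$.*

(ii) *For the same $k$ and $\delta$,*
$$\|x_k(\delta)-x^*_\delta\|^2\le\frac8\sigma\big(\omega^*_\delta-\omega^*_{\delta+e_k}\big).$$

(iii) *$\sup_{0\le\delta\le\Delta}\|x_k(\delta)-x^*_\delta\|\to0$ as $k\to\infty$. In particular, $x_k(0)\to x^*_{\rm mn}$.*

*Proof.* **(i).** This is contained in Lemma 4.1.

**(ii).** Both $x_k(\delta)$ and $x^*_\delta$ are feasible for $(\mathrm{MNP}_{\delta+e_k})$ and have outer value at most $\omega^*_\delta$. By strong convexity, the squared distance of each from $x^*_{\delta+e_k}$ is at most $\frac2\sigma(\omega^*_\delta-\omega^*_{\delta+e_k})$. The triangle inequality gives the claim.

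**(iii).** The function $\delta\mapsto\omega^*_\delta$ is convex and nonincreasing, so

$$\omega^*_\delta-\omega^*_{\delta+e}\le\omega^*-\omega^*_e\qquad(e\ge0).$$

The points $x^*_e$ are bounded by (1.1), and their cluster points as $e\to0$ lie in $X^*$. By continuity of $\omega$, it follows that $\omega^*_e\to\omega^*$. Lemma 4.1 and (4.3) give $e_k\to0$, and (ii) completes the proof. $\square$

**Theorem 4.2 (Rate of Convergence).** *Under the same assumptions, there is an absolute constant $C$ such that, for all $k\ge k_0$,*

$$f(x_k(0))-f^*\le C\,\frac{L\omega^*}{\sigma k^2}, \tag{4.4}$$

$$f(x_k(\delta))-f^*-\delta\le C\,\psi_{\bar\Delta}(\tau_k)\qquad(0\le\delta\le\Delta), \tag{4.5}$$

$$\|x_k(\delta)-x^*_\delta\|^2\le\frac{8C\omega^*}{\sigma\delta}\,\psi_{\bar\Delta}(\tau_k)\qquad(0<\delta\le\Delta). \tag{4.6}$$

*If $X=\mathbb R^n$, then for every $\Delta\in[0,\infty]$,*

$$\psi_{\bar\Delta}(\tau_k)\le\frac{L\omega^*\log_2(2+k^2)}{\sigma k^2}.$$

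*Proof.* By (4.3), $\ell\omega^*/K^2\le(8C_0)^2\tau_k$. Applying Lemma 4.1 to the two sweeps of the last completed round gives (4.4) and (4.5), with $C=57(8C_0)^2$.

For $\delta>0$, convexity gives

$$\omega^*_\delta-\omega^*_{\delta+e_k}\le\frac{e_k}\delta(\omega^*-\omega^*_\delta)\le\frac{e_k\omega^*}\delta,$$

so (4.6) follows from Theorem 4.1(ii).

If $X=\mathbb R^n$, then $b=a$ and $\nabla f(x^*_{\rm mn})=0$. Hence $\bar\Delta\le\frac L2\|a-x^*_{\rm mn}\|^2\le\ell\omega^*=k^2\tau_k$. $\square$

**Remark 4.1.** With $\Delta=\infty$, the same run approximately solves every Tikhonov problem. Given $\mu>0$, put $\delta=f(z(\mu))-f^*$, so that $\omega^*_\delta\le w(\mu)$. By Lemma 4.1, the model of the second sweep satisfies $\min_X(U+\mu\omega)\le V(\mu)+C\psi_{\bar\Delta}(\tau_k)$. Since $f\le U$, the minimizer of $U+\mu\omega$ over $X$ has gap at most $C\psi_{\bar\Delta}(\tau_k)$.

## 5 Worst-Case Examples

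In this section $X=\mathbb R^n$ and $\omega=\frac12\|\cdot\|^2$. A *deterministic $k$-call method* chooses each of $k$ query points as a function of the preceding answers. It then returns an arbitrary family $\{x(\delta)\}_{0\le\delta\le\Delta}$ determined by these answers. Its computations are otherwise unrestricted.

**Theorem 5.1 (Lower Bound).** *Let $L,R>0$, $\Delta\in[0,\infty]$, $k\ge1$ and $n\ge4k+1$, and put $\theta=\min\{1,\Delta/(LR^2)\}$. For every deterministic $k$-call method, there are a convex function $f$ with $L$-Lipschitz gradient, $f^*=0$ and $\|x^*_{\rm mn}\|\le R$, and a tolerance $\delta\le\Delta$, such that either $\omega(x(\delta))>\omega^*_\delta$ or*

$$f(x(\delta))-f^*-\delta\ge10^{-6}\,\frac{LR^2}{k^2}\log_2(2+\theta k^2).$$

On this class, $\omega^*\le R^2/2$ and $\bar\Delta\le\theta LR^2$. The theorem therefore matches (4.5) up to an absolute constant.

The proof uses the resisting oracle of Nemirovski and Yudin [8], with a smoothed maximum of affine functions in the spirit of [5]. We place many such hard problems along the Tikhonov path of a quadratic function, in such a way that each call makes progress on at most one of them.

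By scaling $f$, we may assume $L=1$. We assume $\theta k^2\ge1$ until the end of Section 5.3.

### 5.1 The Centers

Set

$$J=1+\lfloor\log_{16}(\theta k^2)\rfloor\le k,\qquad r=\frac R{\sqrt J},\qquad\varepsilon=\frac{JR^2}{(150k)^2},\qquad m_j=\frac\theta{4^{j+1}}\quad(1\le j\le J).$$

Then $m_j\le1/16$ and $m_j\ge4^J/(64k^2)\ge J^2/(64k^2)$. The latter bound implies

$$3\sqrt{\varepsilon/m_j}\le r/6. \tag{5.1}$$

On $\mathbb R^J$ let $q(\xi)=\frac12\sum_jm_j(\xi_j-r)^2$. The minimizer $c=c(\mu)$ of $q+\frac\mu2\|\cdot\|^2$ satisfies

$$c_j=\frac{rm_j}{m_j+\mu},\qquad\nabla q(c)=-\mu c.$$

As $\mu$ runs through $[m_j,2m_j]$, the coordinate $c_j$ runs through $[r/3,r/2]$. We can therefore choose at least $r\sqrt{m_j}/(18\sqrt\varepsilon)$ such points whose $j$th coordinates are at least $3\sqrt{\varepsilon/m_j}$ apart. We call them the *centers of scale $j$*.

For a center $c$, let

$$T_c(\xi)=q(c)+\langle\nabla q(c),\xi-c\rangle,\qquad E_c=\{\xi:\ q(\xi)\le T_c(\xi)+\varepsilon\}.$$

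Every $\xi\in E_c$ satisfies $|\xi_j-c_j|\le\sqrt{2\varepsilon/m_j}$ for all $j$. The sets $E_c$ of a common scale are thus disjoint. If $c$ has scale $j$ and $c'$ has scale $j'>j$, then $c_j\le r/2$ and $c'_j\ge2r/3$. By (5.1), *all the sets $E_c$ are pairwise disjoint, and none contains $(r,\dots,r)$.*

To a center of scale $j$ we assign

$$N_c=\Big\lfloor\frac1{4\sqrt{m_j}}\Big\rfloor\ge\frac1{8\sqrt{m_j}},\qquad\alpha_c=\sqrt{\frac\varepsilon{2N_c}}.$$

Then

$$\sum_cN_c\ge\frac{Jr}{144\sqrt\varepsilon}=\frac{150}{144}\,k>k. \tag{5.2}$$

If there are more than $k+1$ centers, we keep only $k+1$ of them. Since $N_c\ge1$, the inequality $\sum_cN_c>k$ is preserved.

### 5.2 The Resisting Oracle

Write points of $\mathbb R^n$ as $(\xi,\zeta)\in\mathbb R^J\times\mathbb R^{n-J}$. The $i$th *piece* of a center $c$ is an affine function

$$T_c(\xi)+\varepsilon-(i-1)\alpha_c^2-\alpha_c\langle e_{c,i},\zeta\rangle, \tag{5.3}$$

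where the orthonormal directions $e_{c,i}$ are chosen during the run. Let $\Phi$ be the maximum of $q(\xi)$ and the pieces introduced so far. Initially there are no pieces. The hard function will be the Moreau envelope of the final $\Phi$:

$$f(x)=\min_y\big\{\Phi(y)+\tfrac12\|x-y\|^2\big\}. \tag{5.4}$$

This function is convex and has the same minimizers and minimal value as $\Phi$. Its gradient is $1$-Lipschitz and equals $x-y$, where $y$ attains the minimum in (5.4).

To answer a query $x$, add on trial the next piece of every center. Choose the trial directions orthonormal, orthogonal to all retained directions, and orthogonal to the $\zeta$-components of all queries so far, including $x$. This is possible because $n-J\ge3k+1$. Let $y=(\xi,\zeta)$ be the resulting minimizer in (5.4), and return the corresponding value and gradient.

The vector $x-y$ is a convex combination of the gradients of the functions active at $y$. Let $\beta_c\in[0,1]$ be the weight of the trial piece of $c$, and let $i$ be the index of this piece. By orthogonality, $\langle e_{c,i},\zeta\rangle=\beta_c\alpha_c$. The value of the piece at $y$ is therefore

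$$T_c(\xi)+\varepsilon-(i-1+\beta_c)\alpha_c^2. \tag{5.5}$$

If $\beta_c>0$, this value is at least $q(\xi)$, so $\xi\in E_c$. Hence at most one trial piece has positive weight. Retain that piece, if there is one, and discard the other trial pieces. This changes neither $y$ nor $\Phi(y)$.

Later pieces do not change this answer either. Their directions are orthogonal to $\zeta$, which lies in the span of the retained directions and the $\zeta$-component of $x$. A later piece of $c$ has index at least $i$, and at least $i+1$ if $\beta_c>0$. Its value at $y$ is thus at most (5.5), which is at most $\Phi(y)$. So both the value $\Phi(y)$ and the inclusion $x-y\in\partial\Phi(y)$ are preserved.

### 5.3 Proof of Theorem 5.1

After $k$ calls, at most $k$ pieces have been retained. By (5.2), some center $c=c(\mu)$ has fewer than $N:=N_c$ pieces. By construction,

$$\mu\le2m_1\le\tfrac18,\qquad\mu N^2\le\tfrac18.$$

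Choose the tolerance $\delta=q(c)+\frac12\mu^2\|c\|^2$. It is admissible, because

$$\delta\le q(c)+\tfrac\mu2\|c\|^2\le\tfrac\mu2R^2\le\theta R^2\le\Delta.$$

Let $x(\delta)=(\xi,\zeta)$ be the output of the method. Add one more piece to $c$, with a direction orthogonal to $\zeta$, to the retained directions, and to the $\zeta$-components of all queries. This fixes $\Phi$ and $f$, and all the answers given are correct for this $f$.

We have $\Phi\ge q\ge0$. Since $(r,\dots,r)$ lies in none of the sets $E_{c'}$, the function $\Phi$ vanishes at $((r,\dots,r),0)$. Hence $f^*=0$ and $\|x^*_{\rm mn}\|\le R$.

We next exhibit a feasible point of $(\mathrm{MNP}_\delta)$. Let $\zeta_0=(\varepsilon/\alpha_c)\sum_ie_{c,i}$, where the sum runs over the at most $N$ pieces of $c$. Then $\|\zeta_0\|^2\le2N^2\varepsilon$. At $(c,\zeta_0)$, the pieces of $c$ are at most $q(c)$ by (5.3). So are the pieces of any other center $c'$, because $c\notin E_{c'}$. Thus $\Phi(c,\zeta_0)=q(c)$. With $\hat c=(1-\mu)c$, formula (5.4) gives $f(\hat c,\zeta_0)\le\delta$, and therefore

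$$2\omega^*_\delta\le\|\hat c\|^2+2N^2\varepsilon.$$

Suppose that $\omega(x(\delta))\le\omega^*_\delta$. Then $2\langle\hat c,\xi-\hat c\rangle\le\|\xi\|^2-\|\hat c\|^2\le2N^2\varepsilon$, so

$$\mu\langle c,\xi-\hat c\rangle\le\frac{\mu N^2\varepsilon}{1-\mu}\le\frac\varepsilon4.$$

The function $f$ lies above the Moreau envelope of the last piece, which is that piece minus half the squared norm of its gradient. The index of this piece is at most $N$, and its direction is orthogonal to $\zeta$. Hence

$$\begin{aligned}
f(x(\delta))&\ge T_c(\xi)+\varepsilon-(N-1)\alpha_c^2-\tfrac12\big(\mu^2\|c\|^2+\alpha_c^2\big)\\
&\ge\delta-\mu\langle c,\xi-\hat c\rangle+\tfrac\varepsilon2\ \ge\ \delta+\tfrac\varepsilon4.
\end{aligned}$$

Since $\varepsilon/4=JR^2/(90000\,k^2)$ and $\log_2(2+\theta k^2)\le5J$, this proves the theorem when $\theta k^2\ge1$.

When $\theta k^2<1$, the classical bound for $\delta=0$ suffices. To recover it, omit the variable $\xi$ and use a single center, with

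$$q=T_c=0,\qquad N=k+1,\qquad\varepsilon=\frac{R^2}{2N^2},\qquad\alpha_c^2=\frac{\varepsilon}{2N}.$$

Run the oracle of Section 5.2, and add a last piece as above, with a direction also orthogonal to $x(0)$. Then $\zeta_0$ is a minimizer of norm at most $R$, we have $f^*=0$, and

$$f(x(0))\ge\frac\varepsilon2\ge\frac{R^2}{16k^2}.$$

As $\log_2(2+\theta k^2)<2$, the proof is complete. $\square$
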